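# Catastrophic Forgetting in Deep ReLU Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly regularized continual classification in a homogeneous network reduces to sequential projections onto the margin sets of the tasks. In linear models, repeating jointly separable tasks always eliminates forgetting. We prove that in ReLU networks no algorithm can decide whether it does. There are three fixed, jointly separable tasks on which every fully connected ReLU network of depth at least two and width at least four, with all layers trained, simulates a universal computer on an input stored in its initialization. Under both cyclic and random orderings, the network learns all three tasks if the computation halts, and keeps misclassifying earlier tasks otherwise. We also prove local linear convergence for all ReLU networks, with no smoothness assumption. Together, these results show that deciding convergence under the cyclic ordering is equivalent to the halting problem.

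## 1 Introduction

A continual learner trains on one task at a time and may lose what it learned earlier. A basic question is whether this loss disappears when tasks recur. Following Evron et al. (2022), forgetting is called *catastrophic* when it does not.

For linear models the answer is known. If the tasks have a common solution, cyclic or random repetition drives forgetting to zero, in both regression and classification (Evron et al., 2022, 2023). Guarantees beyond linear models use additional structure, such as a particular data distribution (Taheri et al., 2025) or a diagonal network with a tailored regularizer (Karpel et al., 2026).

Schliserman, Buzaglo, Evron and Soudry (2026) gave a framework that covers homogeneous networks of any depth. They showed that as $\lambda\downarrow0$, the regularized iterates

$$\Theta_t^{(\lambda)}\in\arg\min_\Theta\big\{\mathcal L_{\tau(t)}(\Theta)+\lambda\|\Theta-\Theta^{(\lambda)}_{t-1}\|^2\big\}\tag{1}$$

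converge in direction, along subsequences, to sequential projections onto nonconvex margin sets. Here $\mathcal L_{\tau(t)}$ is the logistic loss of the current task. They exhibited a squared linear model in which the projections fail, and proved local convergence for smooth models.

This leaves two questions. Can the instances on which repetition succeeds be characterized? And does local convergence hold for ReLU networks, which are not smooth? We show that no decidable characterization exists, and that local convergence always holds.

*Table 1: Sequential margin projections on jointly separable tasks.*

| | Linear models | Smooth homogeneous models | ReLU networks |
|---|---|---|---|
| **Locally** | converge | converge | converge |
| **Globally** | converge | can fail | undecidable |
| | Evron et al. (2023) | Schliserman et al. (2026) | this work |

**Summary of contributions.**

1. We prove that continual learning on three tasks simulates arbitrary computations, at every depth $L\ge2$ and every width at least four, under both cyclic and random orderings.
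2. At depth two, the simulation works on open sets of initializations. At width four, it also works from zero after one pretraining task.
3. We prove local linear convergence for all piecewise polynomial homogeneous models, including deep ReLU networks.
4. We deduce that convergence is $\Sigma_1$-complete, that its duration has no computable bound, and that its probability under Gaussian initialization can be an uncomputable number.

## 2 Continual Classification in ReLU Networks as Computation

**Notation.** We write $\sigma(z)=[z]_+=\max\{0,z\}$. Norms are Euclidean, and $d(\cdot,\mathcal C)$ is the distance to a set $\mathcal C$.

**Models.** A ReLU network of depth $L$ has parameters $\Theta=(W_1,\dots,W_L)$ and scalar output

$$f(x;\Theta)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)).$$

It is positively homogeneous of degree $L$ in $\Theta$. All weights are trained.

### 2.1 Setting: Continual Classification

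**Learning setup.** Each of $M$ tasks is a finite set of examples $(x,y)$ with $y\in\{\pm1\}$. The *margin* of an example is $yf(x;\Theta)$. Let $\mathcal C_m$ be the set of parameters at which every example of task $m$ has margin at least $1$.

**Assumption 1 (Joint Separability).** The set $\mathcal C^\star=\mathcal C_1\cap\dots\cap\mathcal C_M$ is nonempty.

Given a task ordering $\tau$, a *trajectory* is any sequence satisfying

$$\Theta_t\in\arg\min_{\Theta\in\mathcal C_{\tau(t)}}\|\Theta-\Theta_{t-1}\|.\tag{2}$$

The cyclic ordering repeats $1,\dots,M$. The random ordering draws each task uniformly and independently of the past. For $M=3$, an ordering is *admissible* if each of the consecutive pairs $(1,2)$, $(2,3)$, $(3,1)$ occurs infinitely often. The cyclic ordering is admissible, and the random ordering is admissible almost surely.

**Metrics.** The forgetting of task $m$ is $F_m(\Theta)=\max_{(x,y)}[1-yf(x;\Theta)]_+$, where the maximum is over its examples.

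### 2.2 Fundamental Result: Three Tasks Simulate Any Computation

A *two-counter machine* is a finite program acting on two nonnegative integers. An instruction increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. On input $n$, the counters start at $(n,0)$. There is a fixed machine whose set of halting inputs is $\Sigma_1$-complete, that is, many-one equivalent to the halting problem (Minsky, 1967).

**Theorem 1 (Sequential Margin Projections Are Universal).** *From a two-counter machine $\mathcal M$ one can compute three tasks with rational inputs such that the following holds for every depth $L\ge2$ and all hidden widths at least four.*

*The tasks are jointly separable. There is a bounded, computable sequence of rational initializations $\Theta^{(n)}$ such that every trajectory from $\Theta^{(n)}$, under every admissible ordering, satisfies:*

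*(a) If $\mathcal M$ halts on $n$, the trajectory reaches $\mathcal C^\star$ in finitely many steps and stays there.*

*(b) Otherwise, for all large $t$, each task $m\ne\tau(t)$ has an example of margin $-1$. In particular, $F_m(\Theta_t)\ge2$.*

*When $L=2$, conclusions (a) and (b) also hold:*

*(c) from every initialization in a ball $\mathcal B_n$ of computable positive rational radius around $\Theta^{(n)}$;*

*(d) at width four, from $\Theta_0=0$, if a four-example task computable from $n$ is presented once at the start.*

The full proof is in Appendix A.

**Remark (Order of Limits).** As in Evron et al. (2023) and Schliserman et al. (2026), the dynamics (2) describe (1) when $\lambda\downarrow0$ at a fixed horizon. Part (d) uses the zero initialization for which that equivalence is proved.

**Comparison to prior work.** The closest result is the counterexample of Schliserman et al. (2026), in which a squared linear model started at zero stays in a subspace containing no joint solution. Knoblauch et al. (2020) prove NP-hardness of optimal continual learning. Joint training of ReLU networks is hard but decidable (Bertschinger et al., 2023). In our instances a joint solution is even known explicitly, so the undecidability comes entirely from sequential training.

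Encoding computations in dynamics is a classical method. It has been applied to iterated networks with fixed weights (Siegelmann and Sontag, 1995; Bournez et al., 2026), piecewise affine systems (Blondel et al., 2001), gradient methods on designed objectives (Welper, 2020), and learning in games (Andrade et al., 2022). Chatziafratis et al. (2019) encode polynomial-space computations in online gradient descent on cyclically repeated examples. Here the computation is unbounded, the architecture is prescribed, and the ordering may be random.

**Proof sketch of Theorem 1.** The proof has three steps.

1. **Projections compute.** Each counter is stored as a ratio of two real registers, and each control state is an affine subspace. Projecting between subspaces rescales the registers, and the choice of the nearest subspace compares two of them. Each program step uses three states, so that a task arriving out of order does no harm.
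2. **Margin constraints enforce the subspaces.** A margin set has nonempty interior, so it cannot equal a union of proper subspaces. We design examples for which any deviation from the subspaces must be paid for by a much larger outward displacement. Nearest points then lie exactly on the subspaces.
3. **Training the upper layers preserves the computation.** These layers move whenever the first layer does. We show that their only effect on the encoded point is a scalar factor, and that the conditions needed for the next step hold again.

## 3 Convergence Analysis without Smoothness

### 3.1 Upper Bounds via Local Convergence Analysis

Call a positively homogeneous model of degree $r\ge1$ *piecewise polynomial* if each margin is continuous in $\Theta$ and, at every $\Theta$, equals one of finitely many homogeneous polynomials of degree $r$. These polynomials are its *pieces*. A ReLU network has one piece for each example and activation pattern.

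**Theorem 2 (Local Linear Convergence).** *Consider a piecewise polynomial model under Assumption 1. For every $R\ge1$ there are $\delta,C>0$ with the following property. If $\|\Theta_0\|\le R$ and $d_0=d(\Theta_0,\mathcal C^\star)\le\delta$, then every trajectory, under every ordering, satisfies*

$$\sum_{t\ge1}\|\Theta_t-\Theta_{t-1}\|\le Cd_0.$$

*Its limit satisfies every task that occurs infinitely often. Moreover:*

- ***Random:*** $\ \mathbb E\,d(\Theta_k,\mathcal C^\star)\le Ce^{-k/(CM)}d_0$.
- ***Cyclic*** $(M\mid k)$***:*** $\ d(\Theta_k,\mathcal C^\star)\le Ce^{-k/(CM)}d_0$.

*For a ReLU network with rational data and integer $R$, one can compute rational $\delta$ and $C$.*

The proof is in Appendix B.

**Remark (Comparison to Smooth Models).** Schliserman et al. (2026) use a regularity property of each margin set (Dao and Phan, 2019), which can fail at a ReLU kink. Other local results cover two transversal sets (Drusvyatskiy et al., 2015) or finite unions of convex sets (Dao and Tam, 2019). Theorem 2 needs none of these restrictions. Its constants are exponential in the number of pieces, so it does not improve the explicit rates available for smooth models.

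**Proof sketch.** We split time whenever a piece is used for the first time. Within each phase, a slightly inflated joint solution strictly satisfies all the pieces used so far. Every step therefore approaches it, as in the relaxation method of Motzkin and Schoenberg (1954). There are finitely many phases.

### 3.2 The Exact Complexity of Convergence

Let $\mathcal G$ be the set of initializations from which every cyclic trajectory converges to a point of $\mathcal C^\star$.

**Theorem 3 (Convergence Is Equivalent to Halting).** *Given a ReLU architecture, jointly separable rational tasks and a rational $\Theta_0$, the question whether $\Theta_0\in\mathcal G$ is in $\Sigma_1$. There are three fixed tasks such that, for every fixed depth $L\ge2$ and hidden widths at least four:*

*(a) This question is $\Sigma_1$-complete.*

*(b) No total computable function of a rational $\Theta_0$ bounds, for all $\Theta_0\in\mathcal G$, the first time at which $\max_mF_m(\Theta_t)<1$.*

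*(c) If $L=2$, then $\Pr_{\Theta_0\sim\mathcal N(0,I)}[\Theta_0\in\mathcal G]$ is not a computable real number.*

The proof is in Appendix C. Theorem 1 gives hardness. Theorem 2 gives a finite certificate of success, namely entry into a local basin of convergence.

## 4 Discussion

**Limits of a global theory.** Every sound, decidable sufficient condition for convergence misses some convergent instances. Likewise, successful trajectories admit no rate that is computable from the data, the architecture and the initialization. Global guarantees must therefore restrict the instances or change the algorithm.

**The effect of depth and width.** One hidden layer with four units already makes convergence undecidable. Adding layers or units does not remove this worst-case obstruction.

**Scope and open questions.** The construction uses specially designed data, large initial weights and exact minimization on each task. It does not show that typical datasets behave this way. We leave open the case of two tasks, the case of randomly perturbed data, and whether Theorem 1(c) extends to $L\ge3$.

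## Appendix A. Proofs for Section 2.2

We index the three tasks by $\mathbb Z_3$. Each constant below must satisfy a first-order condition over the reals, given the constants chosen before it. Such conditions are decidable (Tarski, 1951), so a suitable rational value can be found by search once we show that one exists.

### A.1 From Counters to Halving

A *halving machine* has a finite set $Q$ of nodes, a start node $q_0$, and a map $\iota:Q\to\{1,2,3,4\}$. Halting nodes have no successors, and every other node has one or two. A configuration is a pair $(q,z)$ with $z\in\mathbb R^4_{>0}$. One step moves to the successor $q'$ with the smallest $z_{\iota(q')}$ and halves that register. Runs commute with positive rescaling of $z$. Define the open cones

$$Z_n=\{z>0:\ z_1/z_2\in(2^{n-1},2^n),\ \ z_3/z_4\in(\tfrac12,1)\}.$$

**Lemma A.1.** *From $\mathcal M$ one can compute a halving machine, with $q_0$ nonhalting, whose run from $(q_0,z)$ for any $z\in Z_n$ has no ties and halts exactly when $\mathcal M$ halts on $n$.*

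*Proof.* Represent the value $k$ of the first counter by $z_1/z_2\in(2^{k-1},2^k)$. An increment is a node that halves $z_2$. A test has two entry nodes, with registers $1$ and $2$.

- If $k=0$, then $z_1<z_2$, so $z_1$ is halved. Follow this entry by a node halving $z_2$, which restores the ratio.
- If $k\ge1$, then $z_2<z_1$, so $z_2$ is halved. Follow this entry by two nodes halving $z_1$, which leaves the value $k-1$.

Treat the second counter in the same way with $z_3,z_4$. A halt instruction is a halting node. The successors of the last node of each branch are the entry nodes of the next instruction. The successors of $q_0$ are the entry nodes of the first instruction. ∎

### A.2 From Halving to Projections

The set of *states* is $S=Q\times\mathbb Z_3\times\{0,1,2\}$. State $(q,c,k)$ has *color* $c+k$, except that the states of halting nodes have all three colors. For each successor $q'$ of $q$, call $\{(q,c,1),(q',c+2,0)\}$ a *transition pair into $q'$*. On unordered pairs of distinct states, define

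$$\omega_0=\begin{cases}3&\text{on }\{(q,c,0),(q,c,1)\}\text{ and }\{(q,c,0),(q,c,2)\},\\2&\text{on transition pairs},\\1&\text{on }\{(q,c,1),(q,c,2)\},\\0&\text{otherwise.}\end{cases}$$

For $i=1,\dots,4$, let $\omega_i=1$ on transition pairs into nodes $q'$ with $\iota(q')=i$, and let $\omega_i=2$ on all other pairs.

Set $D=3|S|\ge27$. For each $i=0,\dots,4$, we construct $0/1$ vectors $p^i_s$ with

$$\|p_s^i\|^2=D,\qquad\langle p^i_s,p^i_{s'}\rangle=\omega_i(s,s')\quad(s\ne s').$$

To do so, give each pair $\omega_i(s,s')$ coordinates on which only its two vectors equal $1$. This uses fewer than $D$ ones per vector, so we pad each vector with at least one private coordinate.

Place the five families in disjoint coordinate blocks, and add one more coordinate with unit vector $e$. In the resulting space $\mathbb R^{d'}$, define

$$u(\rho,s,z)=\rho e+p_s^0+\sum_{i=1}^4z_ip_s^i,\qquad X_m=\{u(\rho,s,z):\ s\text{ has color }m,\ \rho\in\mathbb R,\ z\in\mathbb R^4\}.$$

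**Lemma A.2 (Projections Compute).** *Let $u=u(\rho,s,z)$, where $s=(q,c,k)$ does not have color $m$, $z>0$, $\|z\|<1$, and $(q,z)$ has no tie. For $\kappa\in[\frac12,2]$, the point $\kappa u$ has a unique nearest point $u^+=u(\kappa\rho,s^+,z^+)$ in $X_m$.*

- *If $k=1$ and $m=c+2$, let $(q,z)\to(q',z')$ be the machine's step. Then $s^+=(q',c+2,0)$, and $z^+$ is a positive multiple of $z'$.*
- *Otherwise, $s^+$ is the state $(q,c,\cdot)$ of color $m$, and $z^+$ is a positive multiple of $z$.*

*In both cases $\|z^+\|<1$ and*

$$\langle u^+,u^+-\kappa u\rangle>0.\tag{3}$$

*Proof.* The projection of $\kappa u$ onto the affine subspace of a state $s'\neq s$ has $e$-coordinate $\kappa\rho$ and registers $\kappa\omega_i(s,s')z_i/D$. Up to a term independent of $s'$, its squared distance from $\kappa u$ is

$$-2\kappa\,\omega_0(s,s')-\frac{\kappa^2}D\sum_{i=1}^4\omega_i(s,s')^2z_i^2.$$

The second term has magnitude below $4\kappa^2/D<2\kappa$. Hence $s^+$ maximizes $\omega_0(s,\cdot)$ among states of color $m$.

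Outside the first case, the definition of $\omega_0$ shows that the unique maximizer is the stated one, and all four $\omega_i(s,s^+)$ equal $2$. In the first case, the maximizers are the states $(q',c+2,0)$ with $q'$ a successor of $q$. For these, the sum equals $4\|z\|^2-3z_{\iota(q')}^2$. So the successor with the smaller register is selected, and that register is halved relative to the others.

Finally, $\|z^+\|\le4\|z\|/D$. Only block $0$ contributes to (3), and it gives $D-\kappa\omega_0(s,s^+)>0$. ∎

### A.3 From Projections to Datasets

Take the following basis of unit vectors in $\mathbb R^4$:

$$\zeta_{1,2}=\tfrac1{13}(5,\pm12,0,0),\qquad\zeta_{3,4}=\tfrac1{13}(0,0,5,\pm12).$$

Let $\hat\zeta_j$ be the dual basis. The input space is $\mathbb R^4\otimes\mathbb R^{d'}$. Put $E_ju=\zeta_j\otimes u$ and $\hat E_ju=\hat\zeta_j\otimes u$. The maps $E_j$ are isometries with independent ranges, and $\langle E_iu,\hat E_ju'\rangle=\delta_{ij}\langle u,u'\rangle$.

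Write $Eu=(E_1u,\dots,E_4u)$ and $\chi=(1,1,-1,-1)$. In this subsection, margins refer to the model

$$\varphi(x;V)=\sum_{j=1}^4\chi_j\,\sigma(\langle v_j,x\rangle),\qquad V=(v_1,\dots,v_4).$$

For $\varepsilon>0$, let $\mathcal U$ be the set of $V$ in which each $v_j$ is a positive multiple of a vector within $\varepsilon$ of $E_je$.

**Lemma A.3 (Margin Constraints Enforce $X_m$).** *There are $\varepsilon>0$ and three rational tasks with the following properties.*

*(a) Let $u=u(\rho,s,z)$ with $Eu\in\mathcal U$. If $s$ has color $m$, then $Eu$ satisfies task $m$. Otherwise, some example of task $m$ has margin $-1$. For $\|z\|\le1$, all training outputs are bounded independently of $\rho$.*

*(b) Let $V\in\mathcal U$ satisfy task $m$. Let $\bar v_1,\dots,\bar v_4$ obey $\|v_j-\bar v_j\|\le3D$ and $\langle E_jp_s^0,\bar v_j\rangle\le D-1$ for all $s$ of color $m$. Then there is $u\in X_m$ such that either $V=Eu$, or $\|E_ju-\bar v_j\|<\|v_j-\bar v_j\|$ for all $j$.*

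*(c) Every training input satisfies $\sum_j\langle E_je,x\rangle>0$.*

*Proof.* We construct task $m$, identifying linear forms with vectors.

**Clauses.** Let $\mu_s(u)$ read a private coordinate of $p_s^0$. Let $S_m$ be the set of states of color $m$, and put

$$\psi=\sum_{s\in S_m}\mu_s-\sum_{s\notin S_m}\mu_s.$$

Define a cone $\mathcal K$ by the following conditions on $u$:

- Block $0$ equals $\sum_{s\in S_m}\mu_s(u)p_s^0$, and every $\mu_s(u)\ge0$.
- For distinct $s,s'\in S_m$, either $\mu_s(u)\le0$ or $\mu_{s'}(u)\le0$.
- For $s\in S_m$ and $i\ge1$, either $\mu_s(u)\le0$ or block $i$ lies in $\mathbb Rp_s^i$.

These conditions amount to finitely many *clauses* $\max\{\ell(u),\ell'(u)\}\ge0$, with rational linear forms vanishing on $e$. We have $X_m\subset\mathcal K$. Every point of $\mathcal K$ with $\psi=1+t\ge1$ has the form $u(\rho,s,z)+tp_s^0$ with $s\in S_m$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Apply this to each of the finitely many cones obtained by selecting one form from every clause. We obtain $H$ such that, for all $u$,

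$$d(u,\mathcal K)\le H\max_{\text{clauses}}\big[-\max\{\ell(u),\ell'(u)\}\big]_+.\tag{4}$$

Fix $N_1\ge\max\{4H\|\psi\|,\ 12D(1+2H)\}$. For each clause, add a *clause example* with label $+1$ and input

$$x=(\hat E_1+\hat E_3)e+\hat E_1(\psi+N_1\ell)+N_1\hat E_2(\ell'-\ell).$$

If $Eu\in\mathcal U$ and $\varepsilon$ is small, then units $1$ and $3$ are active and unit $4$ outputs zero. Therefore

$$\varphi(x;Eu)=\psi(u)+N_1\max\{\ell(u),\ell'(u)\}.\tag{5}$$

Let $\Lambda\ge N_1$ bound the Lipschitz constants of $V\mapsto\varphi(x;V)$ over the clause examples.

**Tying the four units together.** Call $J\subset\{1,2,3,4\}$ *mixed* if it meets both $\{1,2\}$ and $\{3,4\}$. Put $\Phi_J(V)=\sum_{j\in J}\chi_jv_j$. We claim that if $\Phi_J(V)=\Phi_J(Eu_J)$ for some $u_J$ for every mixed $J$, then $V=Eu$ for some $u$.

Indeed, compare components along the ranges of the $E_j$. The identity $\Phi_{13}+\Phi_{24}=\Phi_{14}+\Phi_{23}$ gives $u_{13}=u_{14}=u_{23}=u_{24}=:u$. The identity $\Phi_{123}+\Phi_{14}=\Phi_{124}+\Phi_{13}$ gives $u_{123}=u$. Hence $v_2=\Phi_{123}-\Phi_{13}=E_2u$. The other three vectors are then determined by $\Phi_{23}$, $\Phi_{24}$ and $\Phi_{13}$.

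For each mixed $J$, let $\nu$ range over a rational basis of $\Phi_J(E\mathbb R^{d'})^\perp$ and its negatives. By the claim, there is $c_1>0$ such that

$$\max_{J,\nu}\langle\Phi_J(V),\nu\rangle\ge c_1\,d(V,E\mathbb R^{d'})\quad\text{for all }V.\tag{6}$$

Choose $N_2$ with $N_2c_1-2\max_j\|\hat E_j\psi\|\ge\Lambda$. Let $g_J=\sum_jg_{J,j}\hat E_je$. Here $g_{J,j}=-1$ for $j\notin J$, and on each of $J\cap\{1,2\}$ and $J\cap\{3,4\}$ the coefficients are equal and sum to $4$. For every $(J,\nu)$, add the two *tying examples*

$$(N_3g_J+\xi,\,+1),\qquad(N_3g_J-\xi,\,-1),\qquad\text{where }\ \xi=\hat E_{\min J}\psi+N_2\nu.$$

Choose $N_3$ large, and then $\varepsilon$ small enough for all three tasks. Throughout $\mathcal U$, the active units on these two inputs are then exactly those in $J$. The two margins are

$$\langle\Phi_J(V),\xi\rangle\pm N_3\langle\Phi_J(V),g_J\rangle.\tag{7}$$

**Parts (a) and (c).** At $V=Eu$, both margins in (7) equal $\psi(u)$. For $u=u(\rho,s,z)$ this is $1$ if $s\in S_m$ and $-1$ otherwise. Together with (5), this proves (a). The sum in (c) equals $2$ on clause examples. It is positive on tying examples for large $N_3$, because $\sum_jg_{J,j}\ge6$.

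**Part (b).** Let $Eu_0$ be the orthogonal projection of $V$ onto $E\mathbb R^{d'}$. Since $u_0=\frac14\sum_jE_j^\top v_j$, we have $Eu_0\in\mathcal U$. Put $\Delta=\|V-Eu_0\|$ and $t_0=\psi(u_0)-1$.

Averaging the two margins in (7) gives $\langle\Phi_J(V),\xi\rangle\ge1$. Apply this with the negative of a maximizing $\nu$ in (6):

$$1\le\psi(u_0)+2\max_j\|\hat E_j\psi\|\,\Delta-N_2c_1\Delta.$$

Thus $\Lambda\Delta\le t_0$. By (5), each clause example now gives

$$1\le\varphi(x;V)\le1+2t_0+N_1\max\{\ell(u_0),\ell'(u_0)\}.$$

By (4), some $u_1\in\mathcal K$ has $\|u_1-u_0\|\le2Ht_0/N_1$. The choice of $N_1$ yields

$$t:=\psi(u_1)-1\ge\frac{t_0}2\ge0,\qquad\|v_j-E_ju_1\|\le\frac{(1+2H)t_0}{N_1}\le\frac t{6D}.$$

Write $u_1=u+tp_s^0$ with $u=u(\rho,s,z)\in X_m$. If $t=0$, then $V=Eu$. If $t>0$, then $\langle u,p_s^0\rangle=D$ and the two hypotheses on $\bar v_j$ give

$$\|E_ju-\bar v_j\|^2+2t+Dt^2\le\|E_ju_1-\bar v_j\|^2\le\|v_j-\bar v_j\|^2+t+t^2.$$

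This proves (b). ∎

### A.4 Training All Layers

The first four units of each hidden layer are *live*, and the others are *spare*. Let $w_j$ denote the rows of $W_1$. A first-layer unit is *dormant* if $\langle w_j,x\rangle<-\|x\|$ on all training inputs. By Lemma A.3(c), a fixed large rational multiple $w^\circ$ of $-\sum_jE_je$ is dormant.

Fix a large threshold $T$. Let $z>0$ with $\|z\|<1$, and let $u=u(\rho,s,z)$. We say that $\Theta$ *encodes* $(s,z)$ if $w_j=E_ju/\alpha_j$ for $j\le4$ and the following holds.

- **Depth $L=2$.** The live output weights are $\chi_j\alpha_j$, and the spare units are dormant. Also $\rho>T$, $\min_j\alpha_j>T$, and $\max_j\alpha_j<2\min_j\alpha_j$.
- **Depth $L\ge3$.** Put $o=\frac12(1,1,1,1)$ and $\hat\chi=\frac12\chi$. For some $b>T$, the live blocks of $W_2,\dots,W_{L-1}$ equal $oo^\top+b\hat\chi\hat\chi^\top$, and that of $W_L$ equals $b\hat\chi^\top$. Also $\rho=\alpha_j=\alpha(b):=b^{L-1}/2$. Spare units have zero outgoing weights. Their incoming weights are $w^\circ$ in the first layer, and $-1$ from each live unit in later layers.

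**Lemma A.4 (One Training Step).** *Let $T$ be large enough, and let $\Theta$ encode $(s,z)$. Then $Eu\in\mathcal U$, and $f(x;\Theta)=\varphi(x;Eu)$ on training inputs. If $(s,z,m)$ satisfies the hypotheses of Lemma A.2, then every projection $\Theta^+$ of $\Theta$ onto $\mathcal C_m$ encodes the pair $(s^+,z^+)$ of that lemma, for some $\kappa$.*

*Proof for $L=2$.* The first assertions are immediate for large $T$. Put $\alpha_*=\min_j\alpha_j$.

**Step 1: The projection is local.** Replace $u$ by $u(\rho,s',0)$ with $s'$ of color $m$. The resulting network is feasible, and $u$ moves by at most $\sqrt{2D}+\sqrt D<D$. Hence

$$\|\Theta^+-\Theta\|<D/\alpha_*.\tag{8}$$

For large $T$, the spare units are inactive throughout this ball, so the projection leaves their weights unchanged. The new live output weights are $\chi_j\alpha_j^+$, with $\kappa_j:=\alpha_j^+/\alpha_j\in(\frac34,\frac54)$.

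**Step 2: The first layer lands on $X_m$.** Put $v_j^+=\alpha_j^+w_j^+$ and $\bar v_j=\alpha_j^+w_j=\kappa_jE_ju$. With the new output weights fixed, the first layer's contribution to the squared distance is

$$\sum_j\|v_j^+-\bar v_j\|^2/(\alpha_j^+)^2.\tag{9}$$

By (8), $\|v_j^+-\bar v_j\|<3D$. For $s'$ of color $m$, we have $\langle E_jp^0_{s'},\bar v_j\rangle=\kappa_j\omega_0(s,s')<4$. If $T\ge6D/\varepsilon$, every $V$ whose components are within $3D$ of the $\bar v_j$ lies in $\mathcal U$.

So Lemma A.3(b) applies. Its second alternative would give a feasible point with a smaller value of (9). Therefore $V^+=Eu^+$ for some $u^+\in X_m$.

**Step 3: The landing point is the right one.** As a function of $u^+$, the cost (9) is a positive multiple of $\|u^+-\kappa u\|^2$ plus a constant. Here $\kappa$ is the average of the $\kappa_j$ with weights $(\alpha_j^+)^{-2}$. The nearest point given by Lemma A.2 has its image under $E$ in $\mathcal U$, so it is feasible. It therefore equals $u^+$.

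**Step 4: The encoding conditions persist.** Rescaling a unit while keeping $v_j^+$ fixed does not change the network function. Hence $\alpha_j^+$ minimizes

$$(\alpha-\alpha_j)^2+\|u^+/\alpha-u/\alpha_j\|^2$$

over $\alpha>0$. With $A=\|u^+\|^2$ and $B=\langle u,u^+\rangle>0$, stationarity reads

$$\alpha_j^4\kappa_j^3(\kappa_j-1)+\kappa_jB=A.\tag{10}$$

By (3), $A>\kappa B$. Some index has $\kappa_j\le\kappa$, and for that index (10) forces $\kappa_j>1$. Thus $A>B$, and (10) then forces $\kappa_j>1$ for every $j$. So $\rho$ and all the $\alpha_j$ increase.

For $\kappa_j>1$, the left side of (10) increases in both $\alpha_j$ and $\kappa_j$. Hence $\alpha_i\ge\alpha_j$ implies $\kappa_i\le\kappa_j$. For all $i,j$, it follows that

$$\alpha_i^+/\alpha_j^+\le\max\{\alpha_i/\alpha_j,\ 5/4\}<2.\qquad∎$$

*Proof for $L\ge3$.* Write $\alpha=\alpha(b)$. Implied constants depend only on the data and the architecture.

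**The upper layers act linearly.** Fix a training input, and let $h\in\mathbb R^4$ be its live first-layer activations at $\Theta$. Since $w_j=E_je+O(1/\alpha)$, we have $\|h\|=O(1)$. By Lemma A.3(c), $\langle o,h\rangle$ is bounded below by a positive constant. By Lemma A.3(a),

$$\langle\hat\chi,h\rangle=\varphi(x;Eu)/(2\alpha)=O(1/\alpha).$$

By induction, the live preactivations in layer $l$, for $2\le l\le L-1$, are

$$\langle o,h\rangle o+b^{l-1}\langle\hat\chi,h\rangle\hat\chi=\langle o,h\rangle o+O(1/b).$$

These are positive, and all spare preactivations are negative, with a gap from zero independent of $b$.

All activations are $O(1)$ and all matrices have norm $O(b)$. By another induction, a parameter change of size at most $D/\alpha$ changes the preactivations in layer $l$ by $O(b^{l-1}/\alpha)=O(1/b)$. Thus these signs are constant on the ball of radius $D/\alpha$ around $\Theta$. On this ball,

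$$f=\sum_{j\le4}\chi_j\alpha_j(U)\,\sigma(\langle w_j,x\rangle).$$

Here $U$ collects the live upper blocks, and $\chi_j\alpha_j(U)$ is entry $j$ of their product. At the encoded blocks $U(b)$, every $\alpha_j(U)$ equals $\alpha$. The functions $\kappa_j(U)=\alpha_j(U)/\alpha$ satisfy

$$\kappa_j=1+O(1/b),\qquad\nabla\kappa_j=O(1/b),\qquad\nabla^2\kappa_j=O(1/b^2).\tag{11}$$

Steps 1–3 now apply unchanged, because every competitor used there lies in this ball. The spare weights stay fixed, and $V^+=Eu^+$ with $u^+$ as in Lemma A.2.

**The upper layers keep their form.** With $u^+$ fixed, $U^+$ minimizes

$$\Psi(U)=\|U-U(b)\|^2+\sum_j\|u^+/\alpha_j(U)-u/\alpha\|^2$$

over $\|U-U(b)\|\le D/\alpha$. Indeed, a smaller value would give a closer feasible network. Since $\|u\|$ and $\|u^+\|$ are $O(\alpha)$, (11) gives $\nabla^2\Psi=2I+O(1/b^2)$. So $\Psi$ is strictly convex on this ball.

Consider the line $\beta\mapsto U(\beta)$ through the center. On this line the four $\alpha_j$ are equal. The gradient of the sum in $\Psi$ is therefore a multiple of

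$$\nabla\sum_j\alpha_j=2\beta^{L-2}(\hat\chi\hat\chi^\top,\dots,\hat\chi\hat\chi^\top,\hat\chi^\top),$$

which is parallel to the line. So is the gradient of the first term. The minimizer of $\Psi$ along this diameter thus satisfies the first-order optimality condition on the whole ball. By strict convexity, $U^+=U(b^+)$ for some $b^+$.

All the $\kappa_j$ now equal $\kappa$, so $\rho^+=\kappa\alpha=\alpha(b^+)$. By (8), $U^+$ is interior. Stationarity in $\beta$ gives

$$(L-1)(b^+-b)=\frac{4\alpha'(b^+)}{\alpha(b^+)^3}\langle u^+,u^+-\kappa u\rangle,$$

which is positive by (3). Hence $b^+>b>T$. ∎

### A.5 Proof of Theorem 1

Use the machine of Lemma A.1 and the tasks of Lemma A.3. We may assume that a halting node exists, adding an unreachable one if necessary. An encoding of a halting state satisfies all three tasks, so they are jointly separable.

**Parts (a) and (b).** Let $\Theta^{(n)}$ encode $((q_0,0,0),z)$, with a rational $z\in Z_n$ of norm below $1$. Take all other parameters of the encoding rational and independent of $n$.

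If the current state has the color of the presented task, the network does not move. Otherwise Lemma A.4 applies. So every iterate is an encoding, and every move either rescales $z$ or performs one machine step up to rescaling.

From any nonhalting state $(q,c,\cdot)$, the consecutive tasks $c+1,c+2$ perform a machine step. An admissible ordering therefore carries out the entire run. If the run halts, the iterate satisfies all tasks and stops moving. If it does not, the state at each time $t\ge1$ has only the color $\tau(t)$, and Lemma A.3(a) gives (b).

**Part (c).** Let $m\in\{1,2\}$, so that the initial state does not have color $m$. The inequalities in Steps 1 and 2 have slack, so they hold for all $\Theta$ near $\Theta^{(n)}$, with $\bar v_j=\alpha_j^+w_j$. Every projection of such a $\Theta$ onto $\mathcal C_m$ therefore has $V^+\in EX_m$.

Projection onto a closed set is locally bounded and has a closed graph. As $\Theta\to\Theta^{(n)}$, its projections thus approach the compact set of projections of $\Theta^{(n)}$. Those encode the state $(q_0,0,m)$ with registers in $Z_n$. The subspaces forming $X_m$ are at positive distance from one another, and all remaining encoding conditions are open.

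Hence there is a rational $\eta>0$ such that, for $m=1,2$, every projection from within $2\eta$ of $\Theta^{(n)}$ encodes $(q_0,0,m)$ with registers in $Z_n$. This is a first-order condition, so $\eta$ can be computed.

Let $\mathcal B_n$ have radius $\eta$. Since $\Theta^{(n)}$ satisfies the task of color $0$, initial presentations of that task keep the iterate within $2\eta$ of $\Theta^{(n)}$. The first different task produces an exact encoding, and the preceding argument applies.

**Part (d).** Let $u=u(\rho,(q_0,0,0),z)$, with $z$ as above and a rational $\rho>T^2$. The pretraining task consists of the examples $(x_j,\chi_j)$ with $x_j=E_ju/\|u\|^2$.

Since $\|\zeta_1+\zeta_2\|<1$, we have

$$\sigma(\langle w,x_1\rangle)+\sigma(\langle w,x_2\rangle)\le\|w\|/\|u\|.$$

For $w\neq0$, equality requires $w$ to be a positive multiple of $x_1$ or $x_2$. The same holds for $x_3,x_4$. A unit with output weight $a$ thus contributes at most $(a^2+\|w\|^2)/(2\|u\|)$ to the sum of the four margins. So feasibility requires $\|\Theta\|^2\ge8\|u\|$.

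The encoding with $\alpha_j=\|u\|^{1/2}$ is feasible and attains this bound. At equality, every nonzero unit has $|a|=\|w\|$, points along some $x_j$, and has output sign $\chi_j$. Such a unit is active on that example only, so each example needs its own unit. Equality also forces all margins to equal $1$, which fixes the scales.

The projection of $0$ is therefore this encoding, up to a permutation of the units. Permutations commute with the dynamics, so (a) and (b) follow. ∎

## Appendix B. Proofs for Section 3.1

We use two facts from nonsmooth analysis.

- A continuous selection $\gamma$ of finitely many smooth functions is locally Lipschitz. Its Clarke subdifferential $\partial\gamma(\Theta)$ lies in the convex hull of the gradients of those functions that agree with $\gamma$ at $\Theta$ (Scholtes, 2012, Chapter 4).
- Suppose $\Theta$ minimizes a smooth function subject to $\gamma\ge1$, and $0\notin\partial\gamma(\Theta)$. Then the gradient of that function at $\Theta$ lies in $\lambda\,\partial\gamma(\Theta)$ for some $\lambda\ge0$ (Clarke, 1983, Theorem 6.1.1).

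Apply these to the minimum margin $\gamma$ of task $\tau(t)$. If $\Theta_t\ne\Theta_{t-1}$, then $\gamma(\Theta_t)=1$. We say that such a step *uses* the pieces $P$ with $P(\Theta_t)=1$. Euler's identity gives $\langle\nabla P(\Theta_t),\Theta_t\rangle=r$ for these pieces, so $0\notin\partial\gamma(\Theta_t)$. Hence

$$\Theta_t-\Theta_{t-1}=\lambda_tg_t,\qquad\lambda_t>0,\qquad g_t\in\operatorname{conv}\{\nabla P(\Theta_t):\text{step }t\text{ uses }P\}.\tag{12}$$

**Lemma B.1 (Finite Length).** *For every $R\ge1$ there are $\delta_1,C_1>0$ such that the following holds. If $\Theta^\star\in\mathcal C^\star$, $\|\Theta^\star\|\le R$, and $d_0=\|\Theta_0-\Theta^\star\|\le\delta_1$, then every trajectory satisfies*

$$d_0+\sum_{t\ge1}\|\Theta_t-\Theta_{t-1}\|\le C_1d_0.$$

*Proof.* Let $N$ be the number of pieces. Let $G,\beta\ge1$ bound their gradients and Hessians on the ball of radius $R+1$. Set $K=1+4GR$, $A=2+K^2$ and $C_1=A^{N+1}$. Define $\delta_1$ by

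$$C_1\delta_1=\min\Big\{\frac1{4G},\ \frac1{3K},\ \frac G{9\beta K^2}\Big\}.$$

Put $\ell_t=d_0+\sum_{k\le t}\|\Theta_k-\Theta_{k-1}\|$. All iterates up to time $t$ lie within $\ell_t$ of $\Theta^\star$. Since $\Theta^\star$ is feasible for every task, $\ell_t\le2\ell_{t-1}$.

We may assume that the trajectory moves. Let $t_1<\dots<t_J$, with $J\le N$, be the times at which some piece is first used, and set $t_{J+1}=\infty$. Then $\ell_{t_1}\le2d_0\le Ad_0$.

Suppose inductively that $\ell:=\ell_{t_j}\le A^jd_0$. Every piece used so far equaled $1$ at a point within $\ell$ of $\Theta^\star$, so $P(\Theta^\star)\ge1-G\ell$. Let

$$Y=(1+4G\ell)\Theta^\star\in\mathcal C^\star.$$

Both $\Theta_{t_j}$ and $\Theta^\star$ lie within $K\ell$ of $Y$.

Consider a nonzero step with $t_j<t<t_{j+1}$, and suppose $\|\Theta_{t-1}-Y\|\le K\ell$. The step has length at most $K\ell$, so $\|\Theta_t-\Theta^\star\|\le3K\ell\le1$. Every piece $P$ that it uses was used by time $t_j$. Taylor's theorem gives

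$$\langle\nabla P(\Theta_t),\Theta^\star-\Theta_t\rangle\ge-G\ell-\tfrac92\beta K^2\ell^2\ge-\tfrac32G\ell.$$

By Euler's identity and $4G\ell\le1$,

$$\langle\nabla P(\Theta_t),Y-\Theta_t\rangle=(1+4G\ell)\langle\nabla P(\Theta_t),\Theta^\star-\Theta_t\rangle+4G\ell r\ge G\ell.$$

Together with (12), this yields

$$\|\Theta_{t-1}-Y\|^2-\|\Theta_t-Y\|^2\ge2\lambda_tG\ell\ge2\ell\,\|\Theta_t-\Theta_{t-1}\|.$$

So the distance to $Y$ stays at most $K\ell$, and the steps strictly between $t_j$ and $t_{j+1}$ have total length at most $K^2\ell/2$. If $j<J$, then $\ell_{t_{j+1}}\le2(\ell+K^2\ell/2)=A\ell$. If $j=J$, then $\ell_t\le A\ell\le C_1d_0$ for all $t$. ∎

**Proof of Theorem 2.** Take $G,\delta_1,C_1$ from Lemma B.1 with radius $R+2$. Choose $\delta$ so that $C_1\delta\le\min\{\delta_1,1/(2G)\}$. The lemma gives the length bound, so the trajectory converges. Its limit lies in every closed set visited infinitely often.

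Every iterate has norm at most $R+1$ and lies within $C_1\delta$ of $\mathcal C^\star$. The lemma can therefore be restarted at any time $t$, which gives

$$T_t:=\sum_{k>t}\|\Theta_k-\Theta_{k-1}\|\le C_1\,d(\Theta_t,\mathcal C^\star).$$

Let $F=\max_mF_m(\Theta_t)$. Then $F\le G\max_md(\Theta_t,\mathcal C_m)\le\frac12$. By homogeneity, $(1-F)^{-1/r}\Theta_t\in\mathcal C^\star$, so $d(\Theta_t,\mathcal C^\star)\le2F(R+1)$. With $C=2G(R+1)C_1$, we obtain

$$T_t\le C\max_md(\Theta_t,\mathcal C_m).$$

Under the cyclic ordering, the next $M$ steps visit every set. Thus $T_t-T_{t+M}\ge T_t/C$. Under the random ordering,

$$\mathbb E[T_t-T_{t+1}]=\frac1M\sum_m\mathbb E\,d(\Theta_t,\mathcal C_m)\ge\frac{\mathbb E\,T_t}{CM}.$$

In both cases the limit lies in $\mathcal C^\star$ almost surely, so $d(\Theta_k,\mathcal C^\star)\le T_k$. The two rates follow. All constants are explicit in $N,G,\beta,R$. ∎

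## Appendix C. Proofs for Section 3.2

**Proof of Theorem 3.** For each integer $R\ge1$, take $\delta(R)$ from Theorem 2 and define the open set

$$\mathcal O_R=\{\Theta:\ \|\Theta\|<R,\ d(\Theta,\mathcal C^\star)<\delta(R)\}.$$

Let $\mathcal G_k$ be the set of initializations from which every cyclic trajectory visits $\mathcal O_1\cup\dots\cup\mathcal O_k$ by time $k$. This set has a computable first-order description, so it is semialgebraic and membership of rational points is decidable. Theorem 2 gives $\mathcal G_k\subset\mathcal G$.

Conversely, suppose $\Theta_0$ lies in no $\mathcal G_k$. For each $k$, choose a trajectory that avoids $\mathcal O_1,\dots,\mathcal O_k$ through time $k$. For any $\Theta^\star\in\mathcal C^\star$, all trajectories satisfy $\|\Theta_t-\Theta^\star\|\le2^t\|\Theta_0-\Theta^\star\|$. A diagonal subsequence therefore converges at every time. Its limit is a trajectory, because projections have closed graphs. That trajectory avoids every $\mathcal O_R$, so it does not converge to a point of $\mathcal C^\star$.

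Thus $\mathcal G=\bigcup_k\mathcal G_k$, which proves membership in $\Sigma_1$. For the remaining claims, apply Theorem 1 to a machine with a $\Sigma_1$-complete halting set.

**(a)** The machine halts on $n$ exactly when $\Theta^{(n)}\in\mathcal G$.

**(b)** On a nonhalting input, every iterate from $\Theta^{(n)}$ encodes a nonhalting state, so $\max_mF_m\ge2$ at all times. Whether some trajectory reaches $\max_mF_m<1$ within a given number of steps is decidable. A computable time bound would therefore decide halting.

**(c)** Let $\mathbb P$ be the standard Gaussian measure. A semialgebraic set has the same measure as its interior. Enumerating the dyadic cubes contained in the sets $\mathcal G_k\setminus\mathcal B_n$ therefore gives computable lower bounds converging to $\mathbb P(\mathcal G\setminus\mathcal B_n)$.

If $\mathbb P(\mathcal G)$ were computable, subtraction would give computable upper bounds converging to $\mathbb P(\mathcal G\cap\mathcal B_n)$. By Theorem 1(c), this number equals $\mathbb P(\mathcal B_n)>0$ if the machine halts on $n$, and equals $0$ otherwise. We could then recognize every nonhalting input by waiting for an upper bound to fall below a positive rational lower bound on $\mathbb P(\mathcal B_n)$. Halting would be decidable, a contradiction. ∎
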